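# Noise-adaptive Active Learning beyond the Margin-based Rate, with Matching Lower Bounds under Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning of homogeneous linear separators in $\mathbb R^d$ under the uniform distribution and the Tsybakov noise condition with exponent $\alpha$. With $T$ labels, margin-based algorithms attain excess risk $\widetilde O((d/T)^{1/2\alpha})$, a rate that has been regarded as optimal. We show that it is optimal only for $\alpha\le 1/2$. For $\alpha>1/2$ we give a stream-based algorithm that knows neither noise parameter and attains
$$\widetilde O\Big(d/T+(d^{2-2\alpha}/T)^{1/2\alpha}\Big),$$
an improvement polynomial in the dimension.

We also prove lower bounds for membership query synthesis that match our algorithm up to polylogarithmic factors for every $\alpha\in(0,1)$. The algorithm inspects a very long stream of unlabeled points, and we show that every polynomial improvement over the margin-based rate must do so.

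## 1 Introduction

An active learner chooses which examples are labeled, in the hope of needing fewer labels than a passive learner. The standard test case is a homogeneous linear separator under the uniform distribution on the unit ball, and the standard strategy is to request labels in a shrinking band around the current hyperplane. Under the Tsybakov noise condition (TNC) this gives excess risk $\widetilde O((d/T)^{1/2\alpha})$ [1, 2]. Wang and Singh [19] obtained this rate without knowledge of the noise level, and stated a matching lower bound.

We revisit their problem under the same assumptions, in both the *stream-based selective sampling* and the *membership query synthesis* scenarios. We prove that, up to polylogarithmic factors, the minimax rate in both is
$$
\Gamma_\alpha(d,T)=\begin{cases}(d/T)^{1/2\alpha},&0<\alpha\le 1/2,\\[2pt] d/T+(d^{2-2\alpha}/T)^{1/2\alpha},&1/2<\alpha<1,\end{cases}
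$$
and that one algorithm attains it for all noise levels. For $\alpha>1/2$ this improves the previous rate by the factor $\min(d,T/d)^{1-1/2\alpha}$. For example, $T=d^2$ labels give excess risk $\widetilde O(1/d)$ for every fixed $\alpha>1/2$, whereas the previous guarantee approaches $d^{-1/2}$ as $\alpha\to1$.

In particular, the lower bound in Corollary 1 of [19] is false for $\alpha>1/2$. We locate the error in Section 6. Our gain comes from labels *far* from the current hyperplane. They are much less noisy than labels in the band, and at rare, suitably chosen points they still carry information about the target.

## 2 Related work

Margin-based learning under TNC was analyzed for the uniform distribution in [1], for log-concave distributions in [2], and with unknown noise parameters in [19]. The general algorithm of [20] also has label complexity linear in $d$ on this problem. To our knowledge, $\widetilde O(d\epsilon^{-2\alpha})$ labels for excess risk $\epsilon$ has remained the best bound, even without limits on computation or unlabeled data. Later work sought polynomial-time algorithms, at the price of more labels [3, 12, 21].

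On the negative side, $\Omega(d\epsilon^{-2\alpha})$ labels are necessary when the marginal distribution is chosen adversarially [7, 8]. This does not apply to the uniform distribution. The relation between large pools and membership queries is studied in [4, 18].

Several of our tools have precedents. Repeated queries, simulated by sampling from a small cell, appear in [8, 9]. Extracting a low-dimensional subspace from first and second moments in a band is the idea of the warm start in [3]. Lemma 3 steers a random point using conditional expectations, as in computational concentration of measure [5]. Lemma 7(b) is a variant of the sampling theorem of Klartag and Regev [11]. That partial knowledge of a direction makes further queries more informative is also central to nonlinear ridge bandits [16].

## 3 Problem setup and notations

Let $P_X$ be the uniform distribution on the unit ball of $\mathbb R^d$. Everything below holds equally for any rotation-invariant $P_X$ without an atom at the origin. Labels lie in $\{\pm1\}$, and the Bayes classifier is $\operatorname{sgn}(w^*\cdot x)$ with $|w^*|=1$. We identify a nonzero $w$ with its classifier, and write $\mathcal E(w)=\mathrm{err}(w)-\mathrm{err}(w^*)$ for its excess 0/1 risk. The angle between vectors is $\theta(\cdot,\cdot)$, the standard Gaussian measure is $\gamma$, and $1/2\alpha$ means $1/(2\alpha)$.

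**Tsybakov noise condition.** As in [19], $\mathcal P_{\alpha,\mu}$ is the class of label distributions with a linear Bayes classifier and
$$\mathcal E(w)\ge\mu\,\theta(w,w^*)^{1/(1-\alpha)}\quad\text{for all unit }w.\tag{1}$$

**Stream-based selective sampling.** The learner sees independent draws from $P_X$ and decides for each whether to request its label. It makes at most $T$ requests and stops after finitely many draws, almost surely. As in [19], only labels are counted.

We replace each example $(x,y)$ by $(\varsigma\ell x/|x|,\varsigma y)$, where $\varsigma$ is a random sign and $\ell$ is the length of an independent Gaussian vector. This preserves all risks and makes the marginal $\gamma$. Our algorithm works with this Gaussian stream.

**Membership query synthesis.** The learner adaptively chooses $T$ points and receives an independent label for each. It can simulate any stream-based learner.

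## 4 Noise-adaptive upper bounds

**Theorem 1.** *Let $T\ge d\ge2$ and $\delta\in(0,1)$. There is a stream-based algorithm, depending only on $d,T,\delta$ and requesting at most $T$ labels, with the following property. For every $\alpha\in(0,1)$, $\mu>0$ and label distribution in $\mathcal P_{\alpha,\mu}$, with probability at least $1-\delta$,*
$$\mathcal E(\widehat w)\le C_{\alpha,\mu}\,\Gamma_\alpha\Big(d,\frac{T}{\ln^{c}(dT/\delta)}\Big).$$
*Here $c$ is an absolute constant and $C_{\alpha,\mu}$ depends only on $\alpha$ and $\mu$.*

Throughout, $L=\lceil C_0\ln(dT/\delta)\rceil$ for a large absolute constant $C_0$. In label counts, $\widetilde O$ hides an absolute power of $L$.

### 4.1 The algorithm

The new ingredient is a refinement procedure in which the dimension multiplies $1/\epsilon$ rather than $1/\epsilon^2$.

**Proposition 1.** *There are an absolute constant $c_1$ and a procedure* Refine *that takes a unit vector $w_0$ and numbers satisfying*
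$$1/T\le\epsilon\le\Delta/100,\qquad \Delta\le\rho\le1/4.\tag{2}$$
*It returns at most $L^{15}$ classifiers, and the number of labels it requests is at most*
$$L^{c_1}\Big(\frac{\rho^2}{\epsilon^2}+\frac{d\rho^2}{\Delta\epsilon}\Big).\tag{3}$$
*Suppose that*
$$\mathcal E(w_0)\le\Delta/1000,\qquad \mathcal E(w)\ge\Delta\ \text{ for all unit $w$ with }|w-w^*|\ge\rho.\tag{4}$$
*Then with probability at least $1-\delta/3$, some returned classifier has excess risk at most $10\epsilon$.*

**Algorithm 1** (parameters $d,T,\delta$).

1. *Margin-based phase, as in [19].* Start with any unit $\widehat w_0$. For $i=0,\dots,L^2-1$, put $\beta_i=2^{1-i}$ and label $\lfloor T/(3L^2)\rfloor$ points with $|\widehat w_i\cdot x|\le2L\beta_i$. Let $\widehat w_{i+1}$ minimize their empirical error over unit $w$ with $|w-\widehat w_i|\le\beta_i$.
2. *Refinement.* Run Refine for every $w_0\in\{\widehat w_1,\dots,\widehat w_{L^2}\}$ and every triple $(\rho,\Delta,\epsilon)$ of powers of two that satisfies (2) and makes (3) at most $T/(3L^5)$.
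3. *Selection.* Let $\mathcal W$ contain all classifiers produced so far. Put $n=\lfloor T/(3|\mathcal W|^2)\rfloor$ and $\tau=\sqrt{2L/n}$. For each pair, label $n$ points of its disagreement region and form the unbiased estimate $\widehat D(w,w')$ of $\mathcal E(w)-\mathcal E(w')$. Output the $w\in\mathcal W$ that minimizes $\max_{w'\in\mathcal W}[\widehat D(w,w')-\tau\theta(w,w')]$.

There are at most $L^5$ runs of Refine, so each step requests at most $T/3$ labels.

### 4.2 Proof sketch of Theorem 1

Complete proofs are in Appendix A. By (1), we may take $\Delta\approx\mu\rho^{1/(1-\alpha)}$ in Proposition 1. This gives excess risk about $\rho/\sqrt T+d\rho^2/(\Delta T)$, and optimizing $\rho$ gives $\Gamma_\alpha$ for $\alpha>1/2$.

Refine builds a subspace $V\ni w_0$ of dimension at most $m=L^{14}$ that passes close to $w^*$. Write $w^*=w_V^*+w_\perp^*$ with $w^*_V\in V$ and $w^*_\perp\in V^\perp$, and put
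$$\sigma_0=\rho\big/\sqrt{\min(d,\Delta/\epsilon)}.$$
The next two procedures take $V$ and a guess $\sigma\in[\sigma_0,\rho]$ for $|w_\perp^*|$. Their label bounds hold whether or not the guess is right.

**Lemma 1.** Finish$(V,\sigma)$ *requests $\widetilde O((\rho^2+d\sigma^2)/\epsilon^2)$ labels. If (4) holds and $|w^*_\perp|\le\sigma$, then with probability at least $1-\delta/6$ it returns a classifier of excess risk at most $10\epsilon$.*

**Lemma 2.** Probe$(V,\sigma)$ *requests $\widetilde O(\rho^2/\epsilon^2+d\rho^2/(\Delta\epsilon))$ labels. Suppose (4) holds and $\sigma/2<|w_\perp^*|\le\sigma$, and let $u=w_\perp^*/|w_\perp^*|$. With probability at least $1/5$, it returns either a classifier of excess risk at most $10\epsilon$, or a nonzero $D\in V^\perp$ with $u\cdot D\ge L^{-6}|D|$.*

Probe first uses the noisy labels near the boundary, but only within a random subspace generated by $k\approx\rho^2/\sigma^2$ Gaussian vectors. Their cost is therefore proportional to $k$ rather than $d$. The result is a vector $v$ with $u\cdot v\approx\sqrt k$, which is too long to be useful: $|v|\approx\sqrt d$.

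Labels at margin about $\rho$ then provide a cheap test. It accepts most Gaussian points and rejects every point with a large component along $u$. It may reject other points arbitrarily. The following lemma shows that any such test can shorten $v$ while preserving its component along $u$.

**Lemma 3.** *Let $\Lambda\ge1$. On a Euclidean space of dimension at most $d$, suppose an oracle returns at $x$ an independent sign with mean $h(x)$. Assume $\mathbb E_\gamma h\ge1/2$, and $h(x)\le0$ whenever $u\cdot x\ge K$, where the unit vector $u$ and the number $K$ are unknown. There is a procedure that, given $v$, makes $O(\Lambda(d+\Lambda))$ calls and returns a vector $D$. If $v\sim\gamma$, then with probability at least $1-3e^{-\Lambda/4}$,*
$$|D|\le C\sqrt\Lambda,\qquad u\cdot D\ge u\cdot v-2K-2.$$

The vector found by Probe is not Gaussian. It is, however, selected from $e^{\widetilde O(k)}$ Gaussian vectors, so a union bound lets us apply Lemma 3 with $\Lambda\approx k$.

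## 5 Lower bounds

**Theorem 2.** *For each $\alpha\in(0,1)$ there are $\mu_\alpha,c_\alpha>0$ such that the following holds whenever $\mu\le\mu_\alpha$ and $T\ge d\ge2$.*

*(a) For every membership query algorithm with $T$ queries, some distribution in $\mathcal P_{\alpha,\mu}$ gives $\mathcal E(\widehat w)\ge c_\alpha\Gamma_\alpha(d,T)$ with probability at least $1/3$.*

*(b) Let $\alpha>1/2$. For every stream-based algorithm that requests at most $T$ labels and inspects at most $N\ge1$ points, some distribution in $\mathcal P_{\alpha,\mu}$ gives, with probability at least $1/3$,*
$$\mathcal E(\widehat w)\ge c_\alpha\Big(\frac{d}{T\ln^{2\alpha-1}(20N)}\Big)^{1/2\alpha}.$$

By (a), Theorem 1 is optimal up to polylogarithmic factors. By (b), improving the margin-based rate by a power of $d$ requires $\exp(d^{\Omega(1)})$ unlabeled points.

### 5.1 Proof sketch of Theorem 2

Individual queries can be very informative, so bounding the divergence query by query loses powers of $d$. We instead compare the labels with the predictions of an online regression algorithm, using the update and potential of GLM-tron [10]. Its cumulative error bounds the total information. Write $\bar x=\sqrt d\,x/|x|$ and $s=\frac1{50}\sqrt{d/T}$.

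**Lemma 4.** *Fix a unit $w_0$ and $\sigma\in(0,1]$. For each $x$, let $\psi_x:\mathbb R\to[-\frac12,\frac12]$ be nondecreasing, with*
$$|\psi_x(t)-\psi_x(t')|\le s(1+|t-t'|/\sigma).\tag{5}$$
*For every algorithm with $T$ queries there is a unit $w$ with $|w-w_0|\le\sigma$ such that, when labels have mean $\psi_x(w\cdot\bar x)$, we have $\theta(\widehat w,w)\ge\sigma/30$ with probability at least $1/2$.*

Appendix B proves the lemma and applies it to two families of label distributions.

## 6 Discussion and remarks

**Comparison with the earlier lower bound.** Corollary 1 of [19] rests on Proposition 2 there. That proposition derives (1), with $\mu$ independent of $d$, from the condition $|\Pr(y=1\mid x)-\frac12|\ge\mu_0|\varphi|^{\alpha/(1-\alpha)}$, where $\varphi$ is the angle between $x$ and the Bayes hyperplane. But $|\varphi|$ is typically of order $d^{-1/2}$. When the condition holds with equality, every classifier has excess risk $O(\mu_0d^{-\alpha/(2-2\alpha)})$, so $\mu$ must depend on $d$. Our results do not contradict Theorem 3 of [19], which concerns the pointwise condition itself.

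**The classical noise condition.** The condition $\Pr(|\mathbb E[y\mid x]|\le t)\le At^{(1-\alpha)/\alpha}$ implies (1), since $w$ and $w^*$ disagree with probability $\theta(w,w^*)/\pi$. By (13), our hard instances satisfy it for some $A$ depending only on $\alpha$. For such $A$, the minimax rate under this condition is therefore also $\Gamma_\alpha$, up to polylogarithmic factors.

**Future work.** Our results concern labels only, and we make no claim on running time. The exponent $c$ is large and has not been optimized. The confidence enters through a polylogarithmic factor, rather than additively as in [19]. The proof uses rotation invariance, and we do not know whether the improved rate holds for all isotropic log-concave distributions.

## Appendix A. Proof of Theorem 1

Unsubscripted $C,c$ denote positive absolute constants. A quantity is *moderate* if it is at most an absolute power of $LdT/\delta$. We take $C_0$ so large that $L$ exceeds the absolute constants below and every moderate quantity that occurs is at most $e^{L/100}$.

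An event is *negligible* if its probability is at most $e^{-L/2}$. We discard only a moderate number of negligible events, so their union has probability at most $\delta/100$. If a choice required by a procedure is undefined, it is made arbitrarily.

### A.1 Theorem 1 from Proposition 1

The theorem is trivial if $T/d$ is below an absolute power of $L$, in which case the algorithm outputs any vector. It is also trivial if $L$ is below a constant depending on $\alpha,\mu$. We exclude these cases. In this subsection, $\lesssim$ and $\asymp$ hide constants depending on $\alpha,\mu$.

*Step 1.* Put $\chi=L^3\sqrt{d/T}$ and suppose $|w^*-\widehat w_i|\le\beta_i$. The band has mass at most $4L\beta_i$. Outside it, each candidate disagrees with $\widehat w_i$ on mass at most $2e^{-2L^2}$. The VC inequality bounds the uniform deviation of the empirical error on $n$ points by $C\sqrt{(d+L)/n}$, except with probability $e^{-L}$. Hence $\mathcal E(\widehat w_{i+1})\le\chi\beta_i$.

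By (1), this implies $|w^*-\widehat w_{i+1}|\le\beta_{i+1}$ provided $\beta_{i+1}\ge\beta_*:=(2\chi/\mu)^{(1-\alpha)/\alpha}$. Induction from $\beta_0=2$ shows that some output $w_0$ of Step 1 has
$$\mathcal E(w_0)\le\chi\max(2\beta_*,2^{2-L^2})\lesssim\chi^{1/\alpha}.\tag{6}$$
This is the required rate when $\alpha\le1/2$.

*Step 2.* Let $\alpha>1/2$, $d'=Ld$ and $T'=T/L^{c_1+6}$. We may assume $T'\ge Ld'$. Choose powers of two as follows:

- $\rho$ is the largest one not exceeding $\min\{1/4,(d'^2/T')^{(1-\alpha)/2\alpha}\}$;
- $\Delta$ is the largest one not exceeding $\mu\rho^{1/(1-\alpha)}$;
- $\epsilon$ is the smallest one that is at least $\rho/\sqrt{T'}+d'\rho^2/(\Delta T')$.

Then (3) is at most $2L^{c_1}T'\le T/(3L^5)$. Condition (1) forces $\mu\le1$, so $\Delta\le\rho^2$ and $\epsilon\ge1/T$.

If $T'\le d'^2$, then $\Delta\asymp1$ and $\epsilon\asymp d'/T'$. Otherwise $\Delta\asymp(d'^2/T')^{1/2\alpha}$ and $\epsilon\asymp\Delta/d'$. In both cases, using (6),
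$$\epsilon\lesssim\Gamma_\alpha(d',T'),\qquad \epsilon/\Delta\lesssim L^{-1},\qquad \mathcal E(w_0)/\Delta\lesssim L^{-1/2}.$$
Thus (2) and (4) hold, and this run of Refine returns a classifier with the required rate.

*Step 3.* By Hoeffding's inequality, outside negligible events each $\widehat D(w,w')$ has error at most $\tau\theta(w,w')$. The best $w^\circ\in\mathcal W$ then has score at most $0$, and therefore so does $\widehat w$. By (1),
$$\mathcal E(\widehat w)\le\mathcal E(w^\circ)+2\tau\theta(\widehat w,w^\circ)\le\mathcal E(w^\circ)+4\tau(\mathcal E(\widehat w)/\mu)^{1-\alpha}.$$
Hence $\mathcal E(\widehat w)\lesssim\mathcal E(w^\circ)+\tau^{1/\alpha}$. Since $|\mathcal W|\le L^{21}$, we have $\tau^2\le L^{44}/T$, and the theorem follows. ∎

### A.2 Tools

Fix the inputs of Refine. We repeatedly use
$$\gamma(|v\cdot x|>L|v|/4)\le e^{-3L},\qquad\gamma(|x|>L\sqrt d)\le e^{-3L},\tag{7}$$
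and the fact that a slab $\{a\le w\cdot x\le b\}$ with $|w|\ge1/2$ has mass at most $b-a$.

Let $f^0(x)=\mathbb E[y\mid x]$ for the Gaussian stream. It is odd and satisfies $f^0(x)\,w^*\cdot x\ge0$. With subscripts $\pm$ denoting positive and negative parts,
$$\mathcal E(w)=2\,\mathbb E[f^0_+\mathbf 1\{w\cdot x<0\}]=2\,\mathbb E[f^0_-\mathbf 1\{w\cdot x>0\}].$$

Partition $\mathbb R^d$ into cubes of diameter $\iota=\epsilon/100$. To *query* $x$, wait for the next stream point in the cube of $x$ and request its label. The answers are independent with mean $f(x)$, the Gaussian average of $f^0$ over that cube. For every $x$ and every slab $S$,
$$f(x)>0\ \Rightarrow\ w^*\cdot x\ge-\iota,\qquad \big|\mathbb E[f_\pm\mathbf 1_S]-\mathbb E[f^0_\pm\mathbf 1_S]\big|\le3\iota.\tag{8}$$
Indeed, only cubes that meet the Bayes hyperplane or a face of $S$ contribute to the difference.

The next four lemmas are proved in Appendix C.

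**Lemma 5.** *Let $\mathsf P$ be a known law, $\omega\mapsto x(\omega)\in\mathbb R^d$ a known map, and $S$ a known event with $\mathsf P(S)\le b$, where $\epsilon\le b\le L$. A procedure* Find *makes at most $L^4b^2/\epsilon^2$ queries and returns a point of $S$ or nothing, with these properties.*

*(i) For every set $A$, it returns a point of $A$ with probability at most $e^L\mathsf P(A)$.*

*(ii) Outside a negligible event, any returned point has $f(x(\omega))>0$, and nothing is returned only if $\mathbb E_{\mathsf P}[f_+(x(\omega))\mathbf 1_S]<\epsilon$.*

**Lemma 6.** *Let $\mathcal B$ be a ball of radius at most $1$ and dimension at most $n$. One can choose $w_j\in\mathcal B$ as a function of vectors $g_1,\dots,g_{j-1}$ so that, for any sequence $g_1,\dots,g_{3nL}$, there is a probability vector $p$ with*
$$\sum_jp_j(w-w_j)\cdot g_j\le e^{-L}\max_j|g_j|\quad\text{for all }w\in\mathcal B.$$

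Let $U_\lambda\phi(x)=\mathbb E_{Z\sim\gamma}\phi(\lambda x+\sqrt{1-\lambda^2}Z)$. This operator multiplies the degree-$j$ Hermite component $\phi_j$ by $\lambda^j$.

**Lemma 7.** *Let $\phi$ take values in $[0,1]$ and have Gaussian mean $p\ge e^{-L}$.*

*(a) $\operatorname{Var}_\gamma(U_{1/L}\phi)\le p^2/100$.*

*(b) Let $t\ge4L$ be even and $k\ge t^3L^4$. Let $X$ have $k$ independent standard Gaussian columns, and let $a$ be uniform on $\{\pm1\}^k$. Then $\Pr_X(\mathbb E_a\phi(Xa/\sqrt k)<p/2)\le e^{-t/2}$.*

**Lemma 8.** *Let $k\ge L^2$ be moderate and $n=kL^2$. Let $\mathsf P$ be the product of a standard Gaussian law in dimension at most $k$ and the uniform law on $\{\pm1\}^k$. Suppose the sub-probability law of $(\omega_1,\dots,\omega_n)$ is at most $e^{nL}\mathsf P^n$. Outside a negligible event, $|\frac1n\sum_i\omega_i|\le L$, and there is a subspace $Y$ of dimension less than $L^2$ with*
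$$\operatorname{dist}(\zeta,Y)\le\frac{L^4}n\sum_i|\zeta\cdot\omega_i|\quad\text{for all }\zeta.$$

### A.3 Proofs of the results in Section 4

**Proof of Lemma 3.** Put
$$N=\lceil576\Lambda(d+\Lambda)\rceil,\quad \eta=\frac{12\Lambda}N,\quad a=\frac1{2\sqrt N},\quad\tau=a^2+\eta^2\le\frac1{2N},\quad s_t=1-t\tau.$$
Draw standard Gaussian $W_1,\dots,W_N$ conditioned on $\sum_tW_t=\sqrt N v$. Start from $x_0=0$. At step $t$, draw $Z_t\sim\gamma$, call the oracle at $x_{t-1}+\sqrt{s_{t-1}}Z_t$ to obtain $y_t$, and set
$$x_t=x_{t-1}+aW_t+\eta y_tZ_t.$$
Return $D=-2\eta\sum_ty_tZ_t$, so that $x_N=(v-D)/2$.

When $v\sim\gamma$, the $W_t$ are independent standard Gaussians. We track $H_t=\mathbb E_Zh(x_t+\sqrt{s_t}Z)$. Condition on $(W_i,Z_i,y_i)_{i<t}$ and put
$$\phi(z)=h(x_{t-1}+\sqrt{s_{t-1}}z),\qquad b_t=\mathbb E[y_tZ_t],\qquad\beta^2=\tau/s_{t-1}\le1/N.$$
Then $|b_t|=\|\phi_1\|_2$, and $H_t-H_{t-1}=\Psi(W_t,y_tZ_t)$, where
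$$\Psi(w,z)=U_\beta\phi\big((aw+\eta z)/\sqrt\tau\big)-\mathbb E_\gamma\phi.$$

The vector $y_tZ_t$ is independent of $W_t$. Its density with respect to $\gamma$ is $1+\frac12(\phi(z)-\phi(-z))\le2$. Averaging $\Psi$ over $w$ gives $U_{\eta/\sqrt{s_{t-1}}}\phi(z)-\mathbb E_\gamma\phi$. Therefore
$$\mathbb E\Psi(W_t,y_tZ_t)=\sum_{j\text{ odd}}(\eta/\sqrt{s_{t-1}})^j\|\phi_j\|_2^2\ge\eta|b_t|^2.$$

Since $|\phi|\le1$, we have $|\nabla U_\beta\phi|\le\beta/\sqrt{1-\beta^2}\le2/\sqrt N$, and
$$\mathbb E_\gamma|\nabla U_\beta\phi|^2=\sum_jj\beta^{2j}\|\phi_j\|_2^2\le|b_t|^2/N+2/N^2.$$
The Maurey–Pisier inequality [15] states that $\mathbb E_\gamma e^{\psi-\mathbb E\psi}\le\mathbb E_\gamma e^{\pi^2|\nabla\psi|^2/8}$ for smooth Lipschitz $\psi$. Using $e^y\le1+2y$ on $[0,1]$, it gives
$$\mathbb E_{\gamma\otimes\gamma}e^{-\Lambda\Psi}\le1+3\Lambda^2\big(|b_t|^2/N+2/N^2\big).$$
Now apply the density bound to the nonnegative function $e^{-\Lambda\Psi}-1+\Lambda\Psi$, noting that $\mathbb E_{\gamma\otimes\gamma}\Psi=0$. We obtain
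$$\mathbb Ee^{-\Lambda(H_t-H_{t-1})}\le1-\Lambda\eta|b_t|^2+\frac{6\Lambda^2|b_t|^2}N+\frac{12\Lambda^2}{N^2}\le\exp\Big(-\frac{\Lambda\eta}2|b_t|^2+\frac{12\Lambda^2}{N^2}\Big).$$

Iterating gives $\mathbb E\exp(-\Lambda(H_N-H_0)+\frac{\Lambda\eta}2\sum_t|b_t|^2)\le2$. So with probability at least $1-2e^{-\Lambda/4}$,
$$1\ge H_N\ge H_0-\tfrac14+\tfrac\eta2\sum_t|b_t|^2.$$
As $H_0\ge1/2$, this implies $H_N\ge1/4$ and $\eta\sum_t|b_t|^2\le3/2$. If $u\cdot x_N>K+1$, then $H_N\le\Pr(\mathcal N(0,1)<-1)<1/4$. Hence $u\cdot(v-D)\le2K+2$.

It remains to bound $|D|$. By Cauchy–Schwarz, $|\eta\sum_tb_t|\le\sqrt{3\eta N/2}=\sqrt{18\Lambda}$. The martingale differences $y_tZ_t-b_t$ are conditionally $C$-subgaussian in every direction $e$, because $|e\cdot y_tZ_t|=|e\cdot Z_t|$. A union bound over a $\frac12$-net of the sphere gives, with probability at least $1-e^{-\Lambda}$,
$$\eta\Big|\sum_t(y_tZ_t-b_t)\Big|\le C\eta\sqrt{N(d+\Lambda)}\le C\sqrt\Lambda.\qquad∎$$

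**The outer loop shared by Finish and Probe.** Put $R=L\rho$, $r=L\sigma$ and $\mathcal B=\{w\in V:|w-w_0|\le\rho\}$. Condition (4) gives $|w_0-w^*|<\rho$, so $w_V^*\in\mathcal B$. In both lemmas $|w^*_\perp|\le\sigma$. Note also that $\sigma\ge\sigma_0\ge\epsilon$.

Run the rule of Lemma 6 on $\mathcal B$ for $3mL$ steps. At $w_j$, call Find with $\mathsf P=\gamma$ on the *far slab* $\{-R\le w_j\cdot x\le-r\}$. These calls cost $\widetilde O(\rho^2/\epsilon^2)$ labels in total.

If a point $x$ is returned, call $j$ a *far step*, and let $g_j$ be the projection of $x$ onto $V$. By Lemma 5(i) and (7), outside a negligible event $|w_\perp^*\cdot x|\le r/4$ and $|x|\le L\sqrt d$. Then (8) gives
$$(w_V^*-w_j)\cdot g_j\ge r-\iota-r/4\ge r/2.\tag{9}$$

Otherwise $j$ is a *near step*, which the two procedures handle differently. Put $S(w)=\{-2r\le w\cdot x\le-\epsilon\}$. At a near step, every $w=w_j+v$ with $v\in V^\perp$ and $|v|\le\sigma$ satisfies
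$$\mathbb E_\gamma[f_+\mathbf 1_{S(w)}]\le2.5\epsilon\ \Longrightarrow\ \mathcal E(w)\le10\epsilon.\tag{10}$$
To see this, consider a point with $f^0(x)>0$ and $w\cdot x<0$. It lies in $\{-\epsilon<w\cdot x<0\}$, in $S(w)$ or in the far slab, or else it satisfies $|v\cdot x|>r$ or $(w^*-w_j)\cdot x>R$. By (7), (8) and Lemma 5(ii),
$$\mathcal E(w)/2\le\epsilon+2.5\epsilon+\epsilon+6\iota+2e^{-3L}\le5\epsilon.$$

Both procedures will ensure $|g_j|\le L\sqrt d$ at near steps. So if the loop runs to its end, Lemma 6 supplies weights $p_j$, determined by the observed $w_j$ and $g_j$, with
$$\sum_jp_j(w_V^*-w_j)\cdot g_j\le e^{-L}L\sqrt d.\tag{11}$$

**Proof of Lemma 1.** At a near step, Finish runs an inner copy of Lemma 6 on $\{v\in V^\perp:|v|\le\sigma\}$ for $3dL$ steps. At the inner iterate $v_i$ it calls Find with $\mathsf P=\gamma$ on $S(w_j+v_i)$. If nothing is returned, it stops and outputs $w_j+v_i$, which has excess risk at most $10\epsilon$ by (10). Otherwise it passes the $V^\perp$-component of the returned point $x_i$ to the inner rule. All these calls cost $\widetilde O(d\sigma^2/\epsilon^2)$ labels.

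If the inner loop ends, let $q_i$ be its weights, and let $g_j$ be the $V$-component of $\sum_iq_ix_i$. Outside negligible events, $|x_i|\le L\sqrt d$ and $(w^*-w_j-v_i)\cdot x_i\ge\epsilon/2$ for all $i$. Hence
$$(w_V^*-w_j)\cdot g_j=\sum_iq_i\big[(w^*-w_j-v_i)\cdot x_i-(w_\perp^*-v_i)\cdot x_i\big]\ge\frac\epsilon2-e^{-L}L\sqrt d\ge\frac\epsilon4.$$
If the outer loop also ended, this inequality and (9) would contradict (11). So Finish stops with an output. ∎

**Proof of Lemma 2.** *A random subspace.* Put $k=\lceil m^3L^8\rho^2/\sigma^2\rceil$. Before the outer loop, Probe draws a matrix $X$ whose $k$ columns are independent standard Gaussians in $V^\perp$. Let $\mathsf P$ be the law of $\omega=(z,a)$, with $z$ standard Gaussian in $V$ and $a$ independent and uniform on $\{\pm1\}^k$. Define
$$x(\omega)=z+Xa/\sqrt k,\qquad\xi=X^\top w_\perp^*/\sqrt k.$$
Then $w^*\cdot x(\omega)=w_V^*\cdot z+\xi\cdot a$. Outside a negligible event, $|w_\perp^*|/2\le|\xi|\le2|w_\perp^*|$.

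For $w\in\mathcal B$ and $x'\in V^\perp$, let $\phi_w(x')=\mathbb E_z[f_+(z+x')\mathbf 1\{z\in S(w)\}]$. If $|w-w'|\le e^{-L}$, then by (7),
$$\|\phi_w-\phi_{w'}\|_\infty\le\gamma(S(w)\triangle S(w'))\le Le^{-L}+e^{-3L}\le\epsilon/10.$$
The ball $\mathcal B$ has an $e^{-L}$-net of size at most $e^{2mL}$. Apply Lemma 7(b), with $t=6mL$, to every net point with $\mathbb E_\gamma\phi_w\ge\epsilon$. Outside a negligible event, simultaneously for all $w\in\mathcal B$,
$$\mathbb E_{\mathsf P}[f_+(x(\omega))\mathbf 1\{z\in S(w)\}]<\epsilon\ \Longrightarrow\ \mathbb E_\gamma[f_+\mathbf 1_{S(w)}]\le2.3\epsilon.\tag{12}$$

*Near steps.* Call Find $n=kL^2$ times, with law $\mathsf P$ and event $\{z\in S(w_j)\}$. Over the whole loop this costs $\widetilde O(k\sigma^2/\epsilon^2)=\widetilde O(\rho^2/\epsilon^2)$ labels. If some call returns nothing, stop and output $w_j$. Its excess risk is at most $10\epsilon$, by (12) and (10).

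Otherwise let $(g_j,\bar a_j)$ be the mean of the returned points $\omega_1,\dots,\omega_n$. By Lemma 5(i), Lemma 8 applies conditionally on the past. So $|g_j|,|\bar a_j|\le L$, and Probe can choose a subspace $Y$ as in that lemma. Let $P_j$ be the orthogonal projector onto the image of $Y$ under $(z,a)\mapsto a$.

The vector $\zeta=(w_V^*-w_j,\xi)$ satisfies $\zeta\cdot\omega_i=(w^*-w_j)\cdot x(\omega_i)>0$ for every $i$. The absolute values in Lemma 8 can therefore be dropped, giving
$$|\xi-P_j\xi|\le L^4\big[(w_V^*-w_j)\cdot g_j+\xi\cdot\bar a_j\big].$$
At far steps set $P_j=0$ and $\bar a_j=0$. The same inequality then holds by (9), since $|\xi|\le2\sigma$.

*A long vector correlated with $u$.* Suppose the loop ends. Put $\bar P=\sum_jp_jP_j$ and $\bar a=\sum_jp_j\bar a_j$. Averaging the last inequality and using (11),
$$|\xi|\le|\bar P\xi|+L^4\xi\cdot\bar a+L^5e^{-L}\sqrt d.$$
The last term is at most $|\xi|/3$, because $|\xi|\ge\sigma/4$ and $1/\sigma$ is moderate. So one of the other two terms is at least $|\xi|/3$. Since $0\preceq\bar P\preceq I$, the matrix $M=\bar P+L^8\bar a\bar a^\top$ satisfies
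$$\xi^\top M\xi\ge|\xi|^2/9,\qquad\operatorname{tr}M\le2L^{10}.$$

Draw $G\sim\mathcal N(0,M)$. Then $\xi\cdot G\ge|\xi|/6$ with probability at least $0.3$, and $|G|^2>40L^{10}$ with probability at most $0.05$. Round $G/|G|$ to a point $e$ of a fixed $L^{-6}$-net of the unit sphere of $\mathbb R^k$, of size at most $\exp(kL)$. With probability at least $1/4$ we have $\xi\cdot e\ge|\xi|/(50L^5)$. In that case $v=Xe$ satisfies
$$u\cdot v=\frac{\sqrt k\,\xi\cdot e}{|w_\perp^*|}\ge\frac{\sqrt k}{100L^5}.$$

*The test.* Let $B=\{0\le w_0\cdot x\le R\}$, and take any unit $w$ with $|w-w^*|=\rho$. A point with $w\cdot x<0$ lies in $B$, or has $w_0\cdot x<0$, or has $(w_0-w)\cdot x>R$. So (4), (7) and (8) give
$$\mathbb E[f_+\mathbf 1_B]\ge\tfrac12\Delta-\tfrac12\mathcal E(w_0)-e^{-3L}-3\iota\ge0.49\Delta,$$
$$\mathbb E[f_-\mathbf 1_B]\le\tfrac12\mathcal E(w_0)+3\iota\le\Delta/1000.$$

Now let $z$ be standard Gaussian in $V$, conditioned on $B$. On $V^\perp$ define $\phi^\pm(x')=\mathbb E_zf_\pm(z+x')$, with Gaussian means $p_\pm$. Since $\gamma(B)\le0.4R$, we have $p_+\ge s_0:=\Delta/R$ and $p_-\le p_+/400$. Put
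$$F(x')=U_{1/L}(\phi^+-\phi^-)(-x').$$
By Lemma 7(a) and Chebyshev's inequality, $U_{1/L}\phi^+\ge p_+/2$ with probability at least $0.96$. By Markov's inequality, $U_{1/L}\phi^-\le p_+/4$ with probability at least $0.99$. Thus $\gamma(F\ge s_0/4)\ge0.95$.

The value $F(x')$ is the mean label of the random query
$$x=z-x'/L+\sqrt{1-L^{-2}}\,Z,$$
where $Z$ is standard Gaussian in $V^\perp$. Suppose $u\cdot x'\ge K:=3LR/|w_\perp^*|$. Then $w^*\cdot x\le R-3R+G'$, where $G'$ is a centered Gaussian of variance at most $1-(w^*\cdot w_0)^2\le\rho^2$. By (7) and (8), $F(x')\le e^{-3L}\le s_0/16$.

Our oracle at $x'$ averages $\lceil C/s_0^2\rceil$ such labels. It returns $+1$ if the average exceeds $s_0/8$, and $-1$ otherwise. It distinguishes $F\ge s_0/4$ from $F\le s_0/16$ with error at most $0.01$. It therefore satisfies the hypotheses of Lemma 3, and it does not depend on $X$.

*Shortening.* Probe applies Lemma 3 to $v=Xe$ with $\Lambda=8kL$ and returns $D$. For each fixed net point $e'$, the vector $Xe'$ is standard Gaussian. Let $\varphi(v)$ be the probability, over the procedure's fresh randomness, that the conclusion of Lemma 3 fails on input $v$. Then
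$$\mathbb E\varphi(Xe)\le\sum_{e'}\mathbb E\varphi(Xe')\le3\exp(kL-2kL),$$
which is negligible.

We have $K\le6L^2\rho/\sigma$ and $\sqrt k\ge L^{25}\rho/\sigma$. So whenever $u\cdot v\ge\sqrt k/(100L^5)$, we obtain $u\cdot D\ge\sqrt k/(200L^5)$ and $|D|\le C\sqrt{kL}$. Hence $u\cdot D\ge L^{-6}|D|$. Allowing for negligible events, Probe succeeds with probability at least $1/5$.

Finally, $\sigma\ge\sigma_0$ gives $\Lambda=\widetilde O(\min(d,\Delta/\epsilon))$. The shortening thus costs $O(\Lambda(d+\Lambda)/s_0^2)=\widetilde O(d\rho^2/(\Delta\epsilon))$ labels. ∎

**Proof of Proposition 1.** Start with $V=\operatorname{span}(w_0)$ and perform $L^{13}$ rounds. In each round, run Probe$(V,\sigma)$ for every $\sigma=2^{-i}\rho\ge\sigma_0$ with $i\ge0$. Store the returned classifiers, and then add all returned vectors $D$ to $V$. There are fewer than $L$ scales, so $\dim V\le m$ throughout. After the last round, run Finish$(V,\sigma_0)$ and store its output. Since $d\sigma_0^2/\epsilon^2=\max\{\rho^2/\epsilon^2,\,d\rho^2/(\Delta\epsilon)\}$, Lemmas 1 and 2 give (3).

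Assume (4). Call a round *good* if it starts with $|w_\perp^*|\le\sigma_0$, or stores a classifier of excess risk at most $10\epsilon$, or multiplies $|w_\perp^*|^2$ by at most $1-L^{-12}$. If $|w_\perp^*|>\sigma_0$, one of the scales satisfies the hypothesis of Lemma 2. So each round is good with conditional probability at least $1/5$. By Azuma's inequality, at least $L^{13}/10$ rounds are good, outside a negligible event.

These many contractions would give $|w^*_\perp|^2\le\rho^2e^{-L/10}\le\rho^2/d\le\sigma_0^2$. Hence either a suitable classifier has been stored, or the final subspace has $|w_\perp^*|\le\sigma_0$ and Lemma 1 applies. ∎

## Appendix B. Proof of Theorem 2

**Proof of Lemma 4.** Take a maximal $(\sigma/15)$-separated subset of the ball of radius $\sigma/2$ in $w_0^\perp$, and lift it to the sphere by $v\mapsto v+\sqrt{1-|v|^2}\,w_0$. This gives a $(\sigma/15)$-separated set $\mathcal W$ within distance $\sigma$ of $w_0$. Comparing volumes, $|\mathcal W|\ge7.5^{d-1}\ge e^d$.

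We may assume that the algorithm makes exactly $T$ queries. From its transcript define $v_1=w_0$ and
$$v_{t+1}=v_t+\eta\big(y_t-\psi_{x_t}(v_t\cdot\bar x_t)\big)\bar x_t,\qquad\eta=\frac{\sigma}{2\sqrt{Td}}.$$
Let $P_w$ be the law of the transcript under $w\in\mathcal W$, including the algorithm's randomness. Put $e_t=(w-v_t)\cdot\bar x_t$ and $D_t=\psi_{x_t}(w\cdot\bar x_t)-\psi_{x_t}(v_t\cdot\bar x_t)$. By monotonicity, $e_tD_t\ge0$. Under $P_w$,
$$\mathbb E|v_{t+1}-w|^2\le\mathbb E|v_t-w|^2-2\eta\,\mathbb E[e_tD_t]+4\eta^2d.$$
Summing gives $\sum_t\mathbb E[e_tD_t]\le2\sigma\sqrt{Td}$. By (5), $D_t^2\le s|D_t|+se_tD_t/\sigma$, and so $D_t^2\le s^2+2se_tD_t/\sigma$. Hence
$$\sum_t\mathbb ED_t^2\le Ts^2+4s\sqrt{Td}.$$

Let $Q$ be the law of the transcript when $y_t$ has conditional mean $\psi_{x_t}(v_t\cdot\bar x_t)$. It does not depend on $w$. The divergence between signs with means $p$ and $q$ is at most $(p-q)^2/(1-q^2)$. The chain rule therefore gives
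$$\mathrm{KL}(P_w\|Q)\le\tfrac43\big(Ts^2+4s\sqrt{Td}\big)\le0.11d.$$
This also bounds the mutual information between a uniform $w\in\mathcal W$ and the transcript. By Fano's inequality, the point of $\mathcal W$ nearest to the normalized output differs from $w$ with probability at least $1-(0.11d+\ln2)/d\ge1/2$. In that case $\theta(\widehat w,w)\ge\sigma/30$. ∎

**Proof of Theorem 2.** Put $\nu=\alpha/(1-\alpha)$. Suppose a regression function $f_w$ has the sign of $w\cdot x$, and $|f_w(x)|\ge g(|w\cdot\bar x|)$ for a nonnegative nondecreasing $g$. We claim that any $w'$ at angle $\vartheta$ from $w$ has
$$\mathcal E(w')\ge\frac{\vartheta}{32\pi}\,g\Big(\frac\vartheta{2\pi}\Big).$$

Project $\bar x$ onto a plane containing $w$ and $w'$. The polar angle is uniform and independent of the length $\ell$. Since $\mathbb E\ell^2=2$ and $\mathbb E\ell^4\le8$, the Paley–Zygmund inequality gives $\Pr(\ell\ge1)\ge1/8$. The disagreement directions at angle between $\vartheta/4$ and $\vartheta/2$ from the boundary of $w$ have probability at least $\vartheta/(4\pi)$. On them, $|w\cdot\bar x|\ge\ell\vartheta/(2\pi)$. This proves the claim.

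In particular, (1) holds with $\mu_\alpha=(4\pi)^{-\nu}/(64\pi)$ as soon as
$$|f_w(x)|\ge\min\{1/2,\ (|w\cdot\bar x|/2)^\nu\}.\tag{13}$$
Below, $\operatorname{clip}$ denotes truncation to $[-\frac12,\frac12]$.

*First family.* Let $\nu'=\min(\nu,1)$ and $\psi_x(t)=\operatorname{clip}(\operatorname{sgn}(t)|t|^{\nu'})$. Put $f_w(x)=\psi_x(w\cdot\bar x)$, which satisfies (13). Define $\sigma\le1$ by $s=2\sigma^{\nu'}$. Then (5) follows from $|\psi_x(t)-\psi_x(t')|\le2|t-t'|^{\nu'}$.

By Lemma 4 and the claim, for some $w$ the excess risk is at least $cs\sigma$ with probability at least $1/2$. This is of order $(d/T)^{1/2\alpha}$ if $\alpha\le1/2$, and of order $d/T$ otherwise.

*Second family.* Let $\alpha>1/2$ and $K\ge1$. Define $\sigma\le1$ by $s=K^{\nu-1}\sigma^\nu$, put $\rho=K\sigma$, and set
$$\psi_x(t)=\begin{cases}\operatorname{clip}(\rho^{\nu-1}t),&|w_0\cdot\bar x|\le\rho,\\ \frac12\operatorname{sgn}(w_0\cdot x),&\text{otherwise.}\end{cases}$$
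Since $\rho^{\nu-1}=s/\sigma$, condition (5) holds. Call $x$ *exceptional* if $|(w-w_0)\cdot\bar x|>\rho$. Let $f_w(x)=\frac12\operatorname{sgn}(w\cdot x)$ at exceptional points, and $f_w(x)=\psi_x(w\cdot\bar x)$ elsewhere.

Then $f_w$ has the sign of $w\cdot x$. Wherever $|f_w|<1/2$, we have $|w\cdot\bar x|\le2\rho$ and $|f_w(x)|=\rho^{\nu-1}|w\cdot\bar x|$. This gives (13), and also $|f_w(x)|\ge\min\{1/2,s|w\cdot\bar x|/\sigma\}$. By the claim, an angle of at least $\sigma/30$ costs excess risk at least
$$cs\sigma=c\,\big(s^2/K^{2(2\alpha-1)}\big)^{1/2\alpha}.$$

For (a), take $K=\sqrt d$. No point is exceptional when $|w-w_0|\le\sigma$, so Lemma 4 gives a lower bound of order $(d^{2-2\alpha}/T)^{1/2\alpha}$. Using the harder of the two families proves (a).

For (b), take $K=\sqrt{2\ln(20N)}$. A stream point is exceptional with probability at most $2e^{-K^2/2}=1/(10N)$. The run under $f_w$ can therefore be coupled with the run in Lemma 4 so that they agree with probability at least $0.9$. The bound holds with probability at least $0.4$. ∎

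## Appendix C. Proofs of some technical lemmas

**Proof of Lemma 5.** If $\mathsf P(S)<\epsilon$, return nothing. Otherwise let $Q=\mathsf P(\cdot\mid S)$ and $s=\epsilon/b$. For each $\ell\in\{1/2,1/4,\dots\}$ with $\ell\ge s/4$, draw $\lceil L^2\ell/s\rceil$ points from $Q$ and query each $\lceil8L/\ell^2\rceil$ times. Return the first point whose mean label exceeds its threshold $\ell/2$.

The number of queries is at most $CL^3/s^2$. The number of points drawn is moderate and $Q\le\mathsf P/\epsilon$, so a union bound gives (i).

By Hoeffding's inequality, a point with $f\le0$ passes with probability at most $e^{-L}$, and a point with $f>\ell$ fails with probability at most $e^{-L}$. Suppose $\mathbb E_{\mathsf P}[f_+\mathbf 1_S]\ge\epsilon$, so that $\mathbb E_Qf_+\ge s$. We have
$$f_+\le s/2+\sum_\ell2\ell\,\mathbf 1\{f>\ell\},$$
and there are at most $L/4$ levels. Hence some level has $Q(f>\ell)\ge s/(\ell L)$. A point with $f>\ell$ is drawn at that level except with probability $e^{-L}$. This proves (ii). ∎

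**Proof of Lemma 6.** This is the center-of-gravity method with an accuracy certificate; see [13]. Let $K_1=\mathcal B$, let $w_j$ be the centroid of $K_j$, and put $K_{j+1}=\{w\in K_j:(w-w_j)\cdot g_j\ge0\}$. The claim is trivial in dimension zero or if some $g_j=0$. Otherwise, by Grünbaum's theorem [6], each cut retains at most a fraction $1-1/e$ of the volume.

Fix $w\in\mathcal B$ and put $t=e^{-L}/2$. The set $(1-t)w+t\mathcal B$ has larger volume than $K_{3nL+1}$. So it contains a point $w'$ with $(w'-w_j)\cdot g_j<0$ for some $j$. Since $|w-w'|\le e^{-L}$, we get $\min_j(w-w_j)\cdot g_j\le e^{-L}\max_j|g_j|$. The minimax theorem gives $p$. ∎

**Proof of Lemma 7.** Gaussian hypercontractivity [14] states that $\|U_\lambda\phi\|_{q'}\le\|\phi\|_q$ whenever $1<q\le q'$ and $\lambda^2\le(q-1)/(q'-1)$. With $\lambda=1/L$,
$$\|U_\lambda\phi\|_2^2\le\|\phi\|_{1+\lambda^2}^2\le p^{2-2\lambda^2}\le p^2e^{2/L}\le1.01p^2.$$
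This proves (a).

For (b), the degree-$j$ Hermite component of $\Phi(X)=\mathbb E_a\phi(Xa/\sqrt k)$ is $\Phi_j(X)=\mathbb E_a\phi_j(Xa/\sqrt k)$. Let $\varrho=a\cdot a'/k$ for independent copies $a,a'$. Then $\|\Phi_j\|_2^2=\mathbb E[\varrho^j]\,\|\phi_j\|_2^2$, and $0\le\mathbb E\varrho^j\le(j/k)^{j/2}$. By hypercontractivity and (a),
$$\Big\|\sum_{j=1}^t\Phi_j\Big\|_t^2\le\sum_{j=1}^tt^j(t/k)^{j/2}\|\phi_j\|_2^2\le\sum_{j\ge1}L^{-2j}\|\phi_j\|_2^2\le\frac{p^2}{100}.$$
Also $\|\sum_{j>t}\Phi_j\|_2^2\le\mathbb E\varrho^t\le L^{-2t}$. Applying Markov's inequality to each part at level $p/4$,
$$\Pr(\Phi<p/2)\le0.4^t+16e^{2L}L^{-2t}\le e^{-t/2}.\qquad∎$$

**Proof of Lemma 8.** Put $q=L^2$, and let $n_0\le2k$ be the ambient dimension. We first work under $\mathsf P^n$.

Every unit linear functional of $\omega$ is $1$-subgaussian. A net argument shows that $|\frac1n\sum_i\omega_i|>L$ has probability at most $5^{n_0}e^{-nL^2/8}$. Since $\mathbb Ee^{|\omega|^2/4}\le2^{n_0/2}$, the event $\frac1n\sum_i|\omega_i|>L\sqrt{n_0}$ has probability at most $e^{-nL^2/8}$.

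Let $E$ be a fixed matrix with $q$ orthonormal columns. The coordinates of $\omega$ are independent, centered, subgaussian and of unit variance. Theorem 2.1 of [17] therefore gives $\Pr(\,\big||E^\top\omega|-\sqrt q\big|>t)\le2e^{-ct^2}$. In particular $\Pr(|E^\top\omega|\le4)\le2e^{-cq}$, and so
$$\Pr\Big(\frac1n\sum_i|E^\top\omega_i|\le2\Big)\le2^n(2e^{-cq})^{n/2}.$$
The set of such matrices has an $e^{-L}$-net in Frobenius norm of size at most $e^{2Lqn_0}\le e^{4nL}$.

After a union bound over this net and multiplication by $e^{nL}$, the total probability of all these events is still negligible. Outside them, the bound on the mean holds, and $\frac1n\sum_i|E^\top\omega_i|\ge1$ for every $E$. Write $\|\zeta\|=\frac1n\sum_i|\zeta\cdot\omega_i|$. Since $|E^\top\omega|$ is at most the sum of the absolute values of its coordinates, every $q$-dimensional subspace contains a unit vector $e$ with $\|e\|\ge1/q$.

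We finish with a classical maximal-volume argument. For $\tau>0$, let $B_\tau=\{\zeta:\|\zeta\|+\tau|\zeta|\le1\}$. Choose $\zeta_1,\dots,\zeta_q\in B_\tau$ spanning a parallelepiped of maximal $q$-dimensional volume. Let $h$ be the least distance from one of them to the span of the others, and let $Y$ be that span. By maximality, every point of $B_\tau$ lies within distance $h$ of $Y$.

A unit vector $e=\sum_ic_i\zeta_i$ has $|c_i|\le1/h$ for all $i$, so $\|e\|\le q/h$. Since some such $e$ has $\|e\|\ge1/q$, we get $h\le q^2$. Thus $\operatorname{dist}(\zeta,Y)\le q^2(\|\zeta\|+\tau|\zeta|)$ for all $\zeta$. Let $\tau\to0$ along a sequence for which the subspaces $Y$ converge. ∎
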